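# Query Selection for Finding the Nearest Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system holds the ratings of a set $F$ of experts and questions a new user in order to match the user with one of them. In the model of Dasgupta, Lee and Long, some expert is promised to lie within a known distance $\eta$ of the user. We ask what is possible when nothing is promised and the nearest expert must be found exactly. For the 0–1 and absolute losses, we give a deterministic polynomial-time algorithm that uses $O(q\ln|F|\ln(q|F|))$ queries, where $q$ is the optimal worst-case number. The same ratio follows for the original model, with no additive term, whenever $\eta$ is at most half the number of items. Without a restriction on $\eta$, a ratio of $|F|^{1/2-\epsilon}$ in that model would imply P = NP. Although the questions can be chosen almost optimally, their optimal number is NP-hard to estimate within a factor $|F|^{1/3-\epsilon}$. Our method also evaluates any monotone DNF formula with $N$ terms using $O(\ln^2N)$ times as many queries as the best randomized algorithm.

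**Keywords:** collaborative filtering, nearest neighbors, decision trees, monotone DNF, approximation algorithms, inapproximability

## 1. Introduction

Dasgupta, Lee and Long (2003) modeled the interview of a new user as follows. There are a finite set $X$ of items, a finite set $Y$ of ratings, and an integer-valued metric $\ell$ on $Y$. The experts form a known set $F$ of functions from $X$ to $Y$. The user, or *target*, is an unknown function $g$, and a query to $x$ reveals $g(x)$. Distance is measured by $d(f,g)=\sum_x\ell(f(x),g(x))$. Given that some expert is within distance $\eta$ of $g$, the algorithm must name such an expert. If $\mathrm{opt}(F,\eta)$ is the optimal worst-case number of queries, their polynomial-time algorithm uses at most

$$2\,\mathrm{opt}(F,\eta)\ln\frac{|F|}{1+\deg(F,\eta)}+2(\eta+1)(1+\deg(F,\eta))$$

queries. Here $\deg(F,\eta)$ is the largest number of other experts within $2\eta$ of an expert.

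The promise is what lets this algorithm work, since it discards experts whose loss exceeds $\eta$. We ask whether the promise is needed. *Can the nearest expert to an arbitrary user be found, in polynomial time, with nearly the optimal number of queries?* Write $\mathrm{near}(F)$ for this optimal worst-case number. Ties may be broken in any way.

A few queries can suffice even for a user who resembles nobody. Take $k$ binary "genre" items, and one special item for each of the $2^k$ ways of rating them. For each pattern of genre ratings take two experts: one likes only that pattern's special item, and one likes no special item. Reading the genres and one special item identifies a nearest expert, so $\mathrm{near}(F)\le\log_2|F|$. Yet with $\eta$ about $|X|/2$, any bound containing an additive $\eta$ is at least linear in $|F|$.

We answer the question for the 0–1 loss and the absolute loss. Our algorithm uses

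$$O\big(\mathrm{near}(F)\cdot\ln|F|\cdot\ln(|F|\,\mathrm{near}(F))\big)$$

queries. We deduce the same bound for the original problem, with $\mathrm{opt}(F,\eta)$ in place of $\mathrm{near}(F)$, for every $\eta\le|X|/2$. At least one logarithm is needed there: already for $\eta=0$, a ratio of $o(\ln|F|)$ would give $n^{O(\log\log n)}$ time algorithms for NP (Dasgupta et al., 2003).

The usual greedy analyses (Arkin et al., 1998; Dasgupta et al., 2003; Guillory and Bilmes, 2010) find a query for which every answer makes progress. In effect, they compare the algorithm with the cost of *certifying* an output. Without a promise, we must instead rule out that any of many experts overtakes a candidate. For such disjunctions, finding a certificate can cost far more than checking one. For example, an OR of $k$ disjoint ANDs of $k$ variables has certificates of size $k$, but requires $k^2$ queries.

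Our algorithm therefore accepts long runs of unhelpful answers. It gives each answer a price, equal to the progress that the answer would bring. It then examines an expert that cannot be defeated by cheap answers, asking about the cheapest items first. The longer that expert's defeat is delayed, the more progress the defeat brings. To show that a suitable expert exists, we run the optimal algorithm on a random user who gives expensive answers with probability inversely proportional to their price.

The idea is clearest for monotone DNF formulas, which we treat first. For $N$ terms we obtain a worst-case ratio of $O(\ln^2N)$, even against randomized algorithms that may err. Earlier approximation results concern expected cost on random inputs. They give a logarithmic ratio when an equivalent CNF is supplied (Kaplan et al., 2005; Deshpande et al., 2014) or errors are allowed (Blanc et al., 2021). Otherwise the guarantees are at least linear in $N$ or exponential in the term size (Allen et al., 2017). Querying the most frequent variable bounds the number of 0 answers (Knop et al., 2021), but not the number of 1 answers. For general monotone functions, Nisan (1991) bounds deterministic query complexity by a constant times the square of randomized query complexity.

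Related work on adaptive nearest-neighbor estimation (LeJeune et al., 2019) and competitive agnostic active learning (Price and Zhou, 2023) allows approximate answers and a probability of failure. We know of no earlier polylogarithmic ratio for the exact worst-case problem.

We end with two hardness results. The restriction on $\eta$ cannot simply be dropped. Also, the optimal *number* of queries cannot be estimated within a small power of $|F|$ unless P = NP. This contrasts with the case $\eta=0$, where the greedy decision tree has $|F|$ leaves and its depth gives a logarithmic approximation.

## 2. Monotone Formulas

A monotone DNF formula $\varphi$ is a list of $N$ terms, each a set of Boolean variables. It is true when all the variables of some term are 1. The formula is given, and the values of the variables must be queried. Let $R(\varphi)$ be the least worst-case number of queries of a randomized algorithm that evaluates $\varphi$ with error probability at most $1/3$ on every input. Throughout the paper, algorithms never repeat a query.

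### 2.1. Algorithm

The algorithm works in rounds. Let $p_x$ be the fraction of the current terms that contain $x$. Choose a term $T$ minimizing $\sum_{x\in T}1/p_x$, and query its variables in *nondecreasing* order of $p_x$ until a 0 appears or none remain. Delete the terms containing a 0, and remove the variables found to be 1 from the other terms. Stop when the formula is constant.

### 2.2. Analysis

LEMMA 1. *If $\varphi$ is not constant, some term $T$ satisfies $\sum_{x\in T}1/p_x\le6R(\varphi)\ln(6N)$.*

**Proof:** Let $A$ attain $R=R(\varphi)\ge1$, and ignore variables that occur in no term. Draw an input $z$ by setting each $x$ to 0 independently with probability
$$q_x=1-e^{-1/(6Rp_x)}\le 1/(6Rp_x).$$
Obtain $z'$ from $z$ by choosing a term uniformly at random and setting its variables to 1.

Run $A$ on both inputs with the same coins. The runs differ only if the run on $z$ finds a 0 in the chosen term. Given the past of that run, a query to $x$ does so with probability $q_xp_x\le1/(6R)$. The runs therefore differ with probability at most $1/6$.

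Since $\varphi(z')=1$, algorithm $A$ accepts $z$ with probability at least $1/2$. Hence $\Pr[\varphi(z)=1]\ge1/6$, and some term $T$ is true with probability at least $1/(6N)$. That probability equals $\exp(-\sum_{x\in T}1/(6Rp_x))$. □

THEOREM 2. *The algorithm evaluates $\varphi$ with at most $6R(\varphi)\ln(6N)(1+\ln N)$ queries.*

**Proof:** Let $B=6R(\varphi)\ln(6N)$. Fixing variables increases neither $R$ nor $N$, so every chosen term has $\sum_{x\in T}1/p_x\le B$.

Suppose a round finds a 0 at its $j$th variable $x$. By the order of the queries, $j/p_x\le B$. The number of terms is thus multiplied by $1-p_x\le e^{-j/B}$. It follows that the rounds before the last use at most $B\ln N$ queries in total. The last uses at most $|T|\le B$. □

## 3. The Nearest Expert

From now on, $\ell$ is either the 0–1 loss or the absolute loss on $Y=\{1,\dots,|Y|\}$, and $M$ is its largest value. Constants in $O(\cdot)$ depend only on $|Y|$, polynomially. Let $N=|F|\ge2$.

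Let $\mathrm{near}(F,\eta)$ be the optimal worst-case number of queries for finding a nearest expert, given that one lies within $\eta$ of the target. Thus $\mathrm{near}(F)=\mathrm{near}(F,\infty)$. We regard an optimal algorithm as a decision tree of this depth defined on all targets, with arbitrary output when the promise fails.

A *transcript* is a set of queries with their answers. Relative to a transcript, $L(f)$ is the loss of $f$ on the queried items, and $r(f,h)$ is the distance between $f$ and $h$ on the unqueried items.

Fix a *base* expert $b$. A nearest expert is one that maximizes the *score* $s_f(g)=d(g,b)-d(g,f)$. By the triangle inequality, the score lies between
$$v_f=L(b)-L(f)-r(f,b)\qquad\text{and}\qquad u_f=L(b)-L(f)+r(f,b).$$
An answer $y$ to $x$ lowers $u_f$ by the integer
$$\delta_f(x,y)=\ell(f(x),b(x))+\ell(f(x),y)-\ell(b(x),y),$$
and raises $v_f$ by $2\ell(f(x),b(x))-\delta_f(x,y)$. Both amounts lie in $[0,2M]$, and the second is zero when $y=b(x)$. Put $u=\max_fu_f$ and $v=\max_fv_f$. Once $u=v$, any expert with $v_f=v$ is nearest.

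Given an algorithm $A$, let $A^+$ run $A$ and then query all remaining items on which the output of $A$ differs from $b$.

LEMMA 3. *Let $A$ attain $\mathrm{near}(F,\eta)$. Suppose a transcript contains a complete run of $A$ with output $h$, and let $f\in F$ have $L(f)\le\eta$. Then*
$$L(h)+r(f,h)\le L(f)\qquad\text{and}\qquad d(f,h)\le2L(f).$$
*If the transcript contains the run of $A^+$ as well, then $u_f\le v_h$.*

**Proof:** Complete the transcript with the ratings of $f$. The resulting target satisfies the promise and makes $A$ output $h$. Its distances to $h$ and $f$ are the two sides of the first inequality. The second follows because $d(f,h)\le L(f)+L(h)+r(f,h)$.

After $A^+$ has run, $r(h,b)=0$ and $r(f,b)=r(f,h)$. The first inequality then says that $u_f\le v_h$. □

For the rest of this section, let $A$ attain $q=\mathrm{near}(F)$. On a target $h\in F$ it must output $h$, so Lemma 3 shows that any two experts are within distance $2Mq$. Consequently $A^+$ makes at most $q^+=(2M+1)q$ queries.

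### 3.1. Algorithm

The algorithm runs in *stages* until $u=v$. Suppose a stage begins with $v=v_0$ and $u-v=\gamma\ge1$. Set
$$t_i=v_0+i\gamma/4\quad(i=1,2,3),\qquad m=\lceil\gamma/(8M)\rceil,\qquad\lambda=\lceil\ln(2N)\rceil.$$
The stage consists of rounds, and ends after the first round at whose end $v>t_1$ or $u\le t_3$. In either case $u-v\le3\gamma/4$.

At the start of a round, compute
$$C=\{f:u_f>t_3\},\qquad\Phi=\sum_{f\in C}(u_f-t_2),\qquad p(x,y)=\frac1\Phi\sum_{f\in C}\delta_f(x,y).$$
Here and below, $x$ ranges over the unqueried items. We call $p(x,y)$ the *price* of the answer $y$ to $x$. Prices stay fixed during the round.

Given $\varepsilon>0$, call an answer *cheap* if its price is at most $\varepsilon$. If every item has a cheap answer, let $c_f(x)$ be the maximum of $\delta_f(x,y)$ over cheap $y$. An answer *hurts* $f$ if $\delta_f(x,y)>c_f(x)$. Let $\pi_f(x)$ be the least price of an answer to $x$ that hurts $f$, or $\infty$ if there is none. Put
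$$B=|Y|(\gamma+2\lambda)/\varepsilon.$$

A round consists of one of the following moves.

**(a)** If some item has no cheap answer, query it.

**(b)** Otherwise, choose an expert $f$ such that
$$u_f-\sum_xc_f(x)>t_2\qquad\text{and}\qquad\sum_x\frac1{\pi_f(x)}\le B.\tag{1}$$
Query the items on which $f$ differs from $b$, in nondecreasing order of $\pi_f$. Stop early after the $j$th query if the answers that have hurt $f$ in this round have total price at least $jm/B$.

Each round uses $\varepsilon=1/k$ for the least positive integer $k$ that makes a move available. Move (b) makes at least one query, because $u_f>t_2>t_1\ge v_f$.

### 3.2. Analysis

The first lemma is the only place in this section where the choice of loss matters.

LEMMA 4. *For each item $x$ and nonempty $S\subseteq Y$, there are $w\in Y$ and $y_1,y_2\in S$ such that, for all $f$,*
$$\max_{y\in S}\delta_f(x,y)\le\delta_f(x,w)\le2\delta_f(x,y_1)+2\delta_f(x,y_2).$$

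**Proof:** The case $|S|=1$ is trivial, so let $|S|\ge2$.

For the 0–1 loss, take any distinct $y_1,y_2\in S$ and take $w=b(x)$, which maximizes $\delta_f(x,\cdot)$. If $f(x)=b(x)$, all the values are zero. Otherwise $\delta_f(x,w)=2$, and some $y_i$ differs from $f(x)$ and so has $\delta_f(x,y_i)\ge1$.

For the absolute loss, take $y_1=\min S$ and $y_2=\max S$, and let $w$ be the point of $[y_1,y_2]$ closest to $b(x)$. If $f(x)\ge b(x)$, then $\delta_f(x,y)$ is nonincreasing in $y$ and constant for $y\le b(x)$. Hence $\delta_f(x,w)=\delta_f(x,y_1)$, which is the maximum over $S$. The other case is symmetric. □

The next lemma plays the part of Lemma 1.

LEMMA 5. *A move is always available for $\varepsilon=1/(16q^+)$.*

**Proof:** Suppose every item has a cheap answer. We construct a random target $z$ that extends the transcript.

Choose a threshold $\tau_x$ independently for each unqueried $x$. Each answer $y$ that is not cheap is selected with probability $\varepsilon/(|Y|p(x,y))$, in which case $\tau_x=p(x,y)$. With the remaining probability, $\tau_x=\varepsilon$. Thus $\mathbf E\,\tau_x\le2\varepsilon$. Let $z(x)$ be the rating $w$ that Lemma 4 gives for $S=\{y:p(x,y)\le\tau_x\}$. Then $p(x,z(x))\le4\tau_x$, so $\mathbf E\,p(x,z(x))\le8\varepsilon$.

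Run $A^+$ on $z$, and let $P$ be the total price of its answers outside the transcript. Each such answer is independent of the earlier ones, so $\mathbf EP\le8\varepsilon q^+=1/2$.

Suppose all scores on $z$ are at most $t_2$. By Lemma 3, adding the run to the transcript brings every $u_f$ down to at most $t_2$, and so $P\ge1$. By Markov's inequality this has probability at most $1/2$. Hence some expert $f$ satisfies
$$\Pr[s_f(z)>t_2]\ge1/(2N).\tag{2}$$

Let $I_x$ indicate the event $\tau_x\ge\pi_f(x)$. These indicators are independent, and $\mathbf EI_x\ge\varepsilon/(|Y|\pi_f(x))$. Lemma 4 and integrality give $\delta_f(x,z(x))\ge c_f(x)+I_x$. Therefore
$$s_f(z)=u_f-\sum_x\delta_f(x,z(x))\le u_f-\sum_xc_f(x)-\sum_xI_x.$$
With (2), this proves the first part of (1). It also shows that $s_f(z)>t_2$ implies $\sum_xI_x<u_f-t_2\le\gamma/2$. Thus
$$\frac1{2N}\le2^{\gamma/2}\,\mathbf E\,2^{-\sum_xI_x}\le\exp\Big(\frac\gamma2-\frac12\sum_x\mathbf EI_x\Big).$$
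So $\sum_x\mathbf EI_x\le\gamma+2\lambda$, which proves the second part of (1). □

LEMMA 6. *A round that makes $j$ queries and does not end the stage multiplies $\Phi$ by at most $1-j\rho$, where*
$$\rho=\frac{\gamma}{1152\,M^2|Y|\,q^+(\gamma+2\lambda)}.$$

**Proof:** We first show that the round contains a set $H$ of at most $m$ answers whose total price is at least $jm/B$. For move (a) this holds because $\varepsilon\ge m/B$.

In move (b), suppose the $m$th hurting answer arrives at query $n$, and the stopping condition fails at each of the queries $1,\dots,n$. Let $\pi_1\le\dots\le\pi_n<\infty$ be their values of $\pi_f$. Put $a_i=\pi_i$ if the $i$th answer hurts $f$, and $a_i=0$ otherwise. Then $a_1+\dots+a_i<im/B$ for every $i\le n$. The weights $1/\pi_i$ are positive and nonincreasing, so summation by parts and (1) give
$$m=\sum_{i\le n}\frac{a_i}{\pi_i}<\frac mB\sum_{i\le n}\frac1{\pi_i}\le m,$$
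a contradiction.

Hence either the stopping condition is met with at most $m$ hurting answers, which then form $H$, or the items run out with fewer than $m$ hurting answers. In the second case $r(f,b)=0$ at the end of the round, and (1) gives
$$v_f=u_f>t_2-2M(m-1)>t_1.$$
This would end the stage. So $H$ exists.

For $h\in C$, let $e_h$ be the sum of $\delta_h$ over $H$. Then $e_h\le2Mm\le9M\gamma/4$. If $h$ stays in $C$, its contribution to $\Phi$ falls by at least $e_h$. If it leaves, its contribution falls by more than $\gamma/4$. Both amounts are at least $e_h/(9M)$, and no expert enters $C$.

Summing over $C$, we find that $\Phi$ falls by at least $\Phi\,jm/(9MB)$. Finally, $m\ge\gamma/(8M)$, and $\varepsilon\ge1/(16q^+)$ by Lemma 5. □

THEOREM 7. *For every target, the algorithm finds a nearest expert with $O(q\ln N\ln(Nq))$ queries, where $q=\mathrm{near}(F)$. It runs in time polynomial in $|F|$, $|X|$ and $|Y|$.*

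**Proof:** Initially $u-v\le2Mq$, and each stage multiplies $u-v$ by at most $3/4$. So there are $K\le1+\log_{4/3}(2Mq)$ stages, and the sum of $1/\gamma$ over them is at most 4.

At the start of every round, $\gamma/4<\Phi\le N\gamma/2$. By Lemma 6, the rounds of a stage before its last use at most $\lambda/\rho$ queries. The last uses at most $q^+$. The total is at most
$$Kq^++1152\,M^2|Y|\,q^+\lambda\,(K+8\lambda),$$
which has the stated order. There are at most $|X|$ rounds, and each tries at most $16(2M+1)|X|$ values of $\varepsilon$, so the running time is polynomial. □

## 4. Targets Within Distance η

We now restore the promise. Theorem 7 will handle large $\eta$.

### 4.1. Analysis

For small $\eta$, a greedy argument suffices. It uses the loss quotas of Dasgupta et al. (2003), and expresses a choice between two goals as a product, as in (Guillory and Bilmes, 2011).

LEMMA 8. *Let $q=\mathrm{near}(F,\eta)$ with $\eta$ finite. Under the promise, a nearest expert can be found in polynomial time with $O((q+\eta)\ln(N(\eta+1)))$ queries.*

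**Proof:** Write $a_+=\max(a,0)$. Let $\Psi$ be a sum of products $\alpha_+\beta_+$, in which each answer lowers each of $\alpha$ and $\beta$ by a fixed nonnegative amount. If some $k$ answers together bring $\Psi$ to zero, then one of them alone lowers it by at least $\Psi/k$. Indeed, in each positive product the answers exhaust one factor, so their separate effects on that product add up to at least its value.

Let $A$ attain $q$, and put $\mu(f)=\eta+1-L(f)$. First consider
$$\Psi_1=\sum_{d(f,f')>4\eta}\mu(f)_+\,\mu(f')_+.$$
While $\Psi_1>0$, query the item with the largest guaranteed decrease. To bound this decrease, complete the transcript by giving each item the answer that lowers $\Psi_1$ least. By Lemma 3, the run of $A$ on this target brings $\Psi_1$ to zero. So each query removes at least a $1/q$ fraction of $\Psi_1$, and $1+2q\ln(N(\eta+1))$ queries suffice.

The set $F'=\{f:L(f)\le\eta\}$ now has diameter at most $4\eta$ and contains every nearest expert. Fix this set, choose $b\in F'$, and let $v=\max_{f\in F'}v_f$. The quantity
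$$\Psi_2=\sum_{f\in F'}(u_f-v)_+\,\mu(f)_+$$
never increases and is at most $4N\eta(\eta+1)$. When it vanishes, an expert attaining $v$ is nearest. Until then, query the item $x$ for which the answer $b(x)$ would lower $\Psi_2$ most.

Consider completing the transcript with the ratings of $b$, which leave $v$ unchanged, and adding the run of $A$. If every expert then has $L(f)>\eta$, we have $\Psi_2=0$. Otherwise Lemma 3 puts the output in $F'$, so $A^+$ brings $\Psi_2$ to zero within $q+4\eta$ queries.

Hence each actual answer that agrees with $b$ removes at least a $1/(q+4\eta)$ fraction of $\Psi_2$. At most $d(g,b)\le5\eta$ answers disagree with $b$. □

LEMMA 9. *If $\eta\le|X|/2$, then $\mathrm{opt}(F,\eta)\le\mathrm{near}(F,\eta)\le2\,\mathrm{opt}(F,\eta)$.*

**Proof:** The first inequality is immediate, and so is the second if $\mathrm{opt}(F,\eta)\ge|X|/2$. Otherwise, an algorithm attaining $\mathrm{opt}(F,\eta)$ leaves more than $\eta$ items unqueried. We show that its output $h$ is always nearest.

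Suppose $d(g,f)<d(g,h)\le\eta$. Replace $g$ by $f$ on the unqueried items. This does not increase $d(g,f)$ or decrease $d(g,h)-d(g,f)$. The output is still $h$, so we still have $d(g,h)\le\eta$.

Now take the unqueried items on which $f$ and $h$ agree, one at a time, and move $g$ to a rating at distance 1. Each step adds 1 to both distances. At the end, $g$ differs from $h$ on every unqueried item. So at some step $d(g,h)=\eta+1$ and $d(g,f)\le\eta$, and the algorithm fails on that target. □

THEOREM 10. *For every integer $\eta\ge0$, a polynomial-time algorithm finds a nearest expert under the promise with $O(q\ln N\ln(Nq))$ queries, where $q=\mathrm{near}(F,\eta)$. If $\eta\le|X|/2$, the bound also holds with $q=\mathrm{opt}(F,\eta)$.*

**Proof:** Alternate the queries of the algorithms of Theorem 7 and Lemma 8 until one halts. If $\eta\le Mq$, Lemma 8 gives the bound.

If $\eta>Mq$, run an algorithm attaining $q$ on an arbitrary target $g$, and let $h$ be its output. Every $f$ has $L(f)\le Mq<\eta$, so Lemma 3 gives
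$$d(g,h)\le L(h)+r(h,f)+r(f,g)\le L(f)+r(f,g)=d(g,f).$$
Thus $\mathrm{near}(F)=q$, and Theorem 7 applies. The last claim follows from Lemma 9. □

### 4.2. Hardness of approximation

When $\eta$ is close to $|X|$, finding an expert within $\eta$ becomes a search for a few agreements. The next reduction adapts the tables of pointers used by Atserias and Müller (2020) for resolution proofs.

THEOREM 11. *Fix $\epsilon>0$, and take three ratings with the 0–1 loss. Unless P = NP, no polynomial-time algorithm finds an expert within $\eta$ using at most $|F|^{1/2-\epsilon}\,\mathrm{opt}(F,\eta)$ queries for all $F$ and $\eta$.*

**Proof:** Let $\psi$ be a 3-CNF formula in $n$ variables. Repeat clauses until there are $s=2^j\ge8$ of them, where $s$ is chosen below, and put $k=j+2$.

A *table* has levels $0,\dots,n$ with $s$ nodes each, and one spare bit. A node at level $i$ has an $i$-bit label, read as an assignment to the first $i$ variables. If $i<n$, it also has two $j$-bit pointers to the next level, numbered 0 and 1. If $i=n$, it has the $j$-bit name of a clause. A *fault* is an assignment to $k$ bits of a table that exhibits one of the following.

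1. A pointer joins two nodes whose labels differ in a specified position.
2. Pointer $\beta$ leads to a node whose last label bit is not $\beta$.
3. A node names a clause that a specified bit of its label satisfies.

Faults of the last two kinds include the spare bit, with either value.

Let $X$ be the bits of $k$ tables, $Y=\{0,1,*\}$, and $\eta=|X|-k$. Each fault gives an expert that follows it on its $k$ bits and is $*$ elsewhere. One more expert is $*$ everywhere. Then $|F|=O(kn^2s^2)$, and an expert is within $\eta$ of the target exactly when they agree on at least $k$ items.

Suppose $\psi$ is satisfiable. In each table, read the spare bit and follow from level 0 the pointers given by a satisfying assignment, reading the labels and the final clause name. This reveals a fault or a $*$. If all $k$ tables reveal a $*$, output the constant expert. Hence $\mathrm{opt}(F,\eta)=O(kn(n+k))$. Choose $s$ polynomial in the size of $\psi$ and large enough that $|F|^{1/2-\epsilon}$ times this bound is less than $s/4$.

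Consider the following adversary, which sets all spare bits to 0. When a node is first queried, the adversary gives it the zero label unless it already has a label. Below level $n$, it directs the node's pointers to two unlabeled nodes, and labels these with the two extensions of the node's label. At level $n$, it names a falsified clause, and gives up if there is none. Each query labels at most three nodes, so unlabeled nodes remain on every level for $s/4$ queries. The bits fixed in this way contain no fault.

If the adversary has not given up, no output $h$ is safe during these queries. Complete the answers to a binary target that contradicts the fault of $h$, if it has one, and that contains a fault at an unlabeled level-$n$ node not involved in $h$. This target satisfies the promise, but $h$ is not within $\eta$ of it.

Run the supposed algorithm against the adversary for $s/4$ queries. If $\psi$ is satisfiable, the query bound forces the adversary to give up. If $\psi$ is unsatisfiable, it never gives up. This decides satisfiability in polynomial time. □

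Theorems 7 and 10 produce one path of a decision tree at a time. They do not tell us its depth, and the next result shows that this is unavoidable.

THEOREM 12. *For every $\epsilon>0$, it is NP-hard to approximate $\mathrm{near}(F)$ or $\mathrm{opt}(F,\eta)$ within a factor $|F|^{1/3-\epsilon}$, even for binary ratings and $\eta\le|X|/2$.*

**Proof:** Let $G$ be a graph with $n\ge2$ vertices and independence number $\alpha$. A *block* is a pair of items. Each edge has a block owned by both endpoints. Add singly owned blocks until every vertex owns $n$ blocks. Each owner has a pattern, 00 or 11, on its block, and the two owners of a shared block have opposite patterns. Give every vertex $n^2$ private items, and add $n^2$ padding items.

For a vertex $a$, let $f_a$ follow the patterns of $a$ on its blocks, be 01 on the other blocks, and be 0 elsewhere. The set $F$ contains each $f_a$, every function obtained from $f_a$ by changing one block that $a$ owns, and every function obtained from $f_a$ by setting one private item of $a$ to 1. Thus $|F|=O(n^3)$. With $\eta=n^2$, we claim that
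$$\alpha n^2\le\mathrm{opt}(F,\eta)\le\mathrm{near}(F)\le(\alpha+2)n^2.$$

For the upper bound, query all the blocks. The vertices whose patterns all match the target form an independent set. Query their private items. For any other vertex, an expert with a private 1 is no nearer than the expert that drops this 1 and corrects a mismatched block. The remaining experts agree on every unqueried item, so a nearest one is known.

For the lower bound, take an independent set $I$ of size $\alpha$. Let $g$ follow the patterns of $I$ on the blocks owned by $I$ and be 01 on the other blocks. Let it be 1 on $n^2-(\alpha-1)n$ padding items and 0 elsewhere. Every expert differs from 01 on at most $n$ blocks, so every expert is at distance at least $\eta$ from $g$, and at least $\eta+1$ if it has a private 1. For $a\in I$ we have $d(g,f_a)=\eta$. A correct output $h$ is therefore at distance exactly $\eta$ and has no private 1.

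If a private item of some $a\in I$ is unqueried, set it to 1. The new target is within $\eta-1$ of an expert, but at distance $\eta+1$ from $h$. So all $\alpha n^2$ of these items must be queried, which proves the claim.

The theorem follows because, for every $\epsilon>0$, it is NP-hard to approximate $\alpha$ within $n^{1-\epsilon}$ (Håstad, 1999; Zuckerman, 2007). □

## 5. Conclusion

The nearest expert can be found with nearly the optimal number of queries, with no assumption that the user resembles any expert. Several questions remain.

Can the ratio be reduced to $O(\ln|F|)$? The known logarithmic hardness concerns $\eta=0$, and we have proved no corresponding lower bound for arbitrary targets.

Does Theorem 7 hold for every metric on the ratings? Our proof needs the property in Lemma 4.

Theorem 11 uses three ratings. With two, can the condition $\eta\le|X|/2$ be removed from Theorem 10?
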